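\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\Pto}{\stackrel{\mathbb P}{\longrightarrow}}

\title{\textbf{A Short Proof of Asymptotic Normality for\\
Low-rank Balancing Estimators under Interference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
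\maketitle

\begin{abstract}
When treatments spill over within clusters, balancing weights allow causal
effects to be estimated without a model for the joint treatment assignment.
The main theorem of Sengupta, Imai and Papadogeorgou (2025) states that their
low-rank balancing estimator is asymptotically normal, with explicit mean and
variance, even if the low-rank structure is misspecified. Their proof passes
through a dual problem, the multivariate delta method, and a blockwise
covariance calculation. We prove the full theorem in three short steps from an
exact identity that is classical for regression estimators. The same argument
shows that asymptotic feasibility need not be assumed and that the
inverse-probability weights may have infinite variance. A short addition removes
the invertibility assumption on the Gram matrix. We also obtain the consistency
of the variance estimator and the limit laws of two estimators that use a known
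propensity score.
\end{abstract}

\section{Introduction}

In many studies, units are grouped into villages, schools or households, and a
unit may respond to the treatment of anyone in its group \citep{hudgens2008}. A
group of $m$ units can be treated in $2^m$ ways, so inverse-probability
weighting (IPW) requires probabilities that are both tiny and hard to model.
\citet{sip2025}, henceforth SIP, avoid these probabilities. They posit a
low-dimensional linear structure for the mean potential outcomes and use the
weights of smallest norm that balance it.

Their main result is a central limit theorem for this estimator (SIP,
Theorem~4.2). It allows the posited structure to be wrong, and it underlies their
efficiency comparison and confidence intervals. The proof (SIP, Appendices~F.9
and~F.10) solves a Lagrangian dual, linearizes the dual solution, establishes a
joint normal limit, and applies the delta method twice. The resulting variance
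is a quadratic form in three covariance blocks. These are expanded into seven
terms, which are then regrouped into the stated formula.

In this paper, we show that all of this can be bypassed by subtracting from the
outcome its \emph{population} least-squares fit before taking any limit. The
balancing equation evaluates the weighted average of the fit exactly. What
remains is the product of the estimated coefficient vector of the weights and an
average with mean zero. The coefficient vector therefore only has to be
consistent, and its fluctuations never enter. The estimator is asymptotically
the average of one i.i.d.\ scalar, and the law of total variance applied to this
scalar is exactly SIP's formula. The complete proof is in
Appendix~\ref{app:main}. It uses the law of large numbers, Chebyshev's
inequality, Slutsky's lemma and the univariate central limit theorem, and no
result of SIP.

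The shorter proof also needs less. We do not assume that the balancing equation
is asymptotically feasible, or separately that cluster sizes have two moments
and IPW weights have four. We then remove the assumption of an invertible Gram
matrix, which fails for the neighborhood structures in SIP's empirical study.

\subsection*{Related literature}

The ingredients of our argument are old. That minimum-norm balancing reproduces
a regression estimator is known from survey calibration \citep{deville1992} and
from causal inference
\citep{robins2007,kline2011,chattopadhyay2023,brunssmith2023}. SIP record this
equivalence in their Appendix~D but do not base their limit theorem on it.
Writing the error of a regression estimator as a weighted sum of population
residuals is the weighted residual technique of \citet{sarndal1989}. Centering a
misspecified regression at its best linear approximation is the approach of
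\citet{white1980}. Our key identity is an instance of these ideas, and we do not
claim it as new.

For balancing estimators without interference, decompositions into an i.i.d.\
average and remainders are standard \citep[e.g.,][]{hirshberg2019,wang2020}.
\citet{yu2023} use one for factorial treatments under a correct outcome model.
Closest to our proof in organization is \citet{han2026}, who start from the
implied weights of sieve imputation and approximate the estimator by the average
of a population fit plus a weighted population residual. Their limit theorem
concerns a binary treatment, bounded bases, strict overlap and vanishing
approximation error, so it does not cover the present setting.

We know of two other routes to SIP's theorem. One treats the estimator as part
of a $Z$-estimator, as SIP do for variance estimation (Appendix~F.11), following
\citet{chan2016} and \citet{yu2023}. It calls for joint consistency, a general
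limit theorem for estimating equations, and the inversion of a block Jacobian.
The other passes to the regression estimator, finds the joint limit of the
fitted coefficients and the target means, and applies the delta method; see
\citet{kline2014} for the limit law in the two-group case. Both first establish
asymptotic normality for a vector of auxiliary estimates and then convert its
covariance matrix into the stated variance. The proof given here needs neither
step. Our contribution is this direct derivation of the whole theorem, together
with the removal of its superfluous assumptions.

\section{Setup}

This section recalls the model, the estimand and the estimator. We write
everything one cluster at a time. A bar denotes an average over $c=1,\dots,n$,
and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a
matrix.

\subsection{Assumptions}

Cluster $c$ has $M_c$ units, covariates $\bm X_c$ (which include $M_c$), a
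treatment pattern $\bm A_c\in\{0,1\}^{M_c}$, and outcomes
$\bm Y_c\in\mathbb R^{M_c}$. Sums over $\bm a$ run over $\{0,1\}^{M_c}$.

\begin{ass}[Partial interference, sampling and positivity]\label{ass:sampling}
The potential outcomes $\bm Y_c(\bm a)$ depend only on the pattern $\bm a$ of
cluster $c$, and $\bm Y_c=\bm Y_c(\bm A_c)$. Clusters are i.i.d. Almost surely,
$e(\bm a;\bm X_c):=\mathbb P(\bm A_c=\bm a\mid\bm X_c)>0$ for every $\bm a$.
\end{ass}

\begin{ass}[Signal and noise]\label{ass:noise}
Let $\bm g_c(\bm a)=\E[\bm Y_c(\bm a)\mid\bm X_c]$ and
$\bm g_c=\bm g_c(\bm A_c)$. For some $\sigma^2\in(0,\infty)$, the error
$\bm\epsilon_c=\bm Y_c-\bm g_c$ satisfies
\[
\E[\bm\epsilon_c\mid\bm X_c,\bm A_c]=\bm 0,\qquad
\E[\bm\epsilon_c\bm\epsilon_c^\top\mid\bm X_c,\bm A_c]=\sigma^2\bm I .
\]
\end{ass}

Both are implied by SIP's Assumptions~2.1--2.6 and~3.2, under which the errors
of all potential outcomes are i.i.d.\ with mean zero and variance $\sigma^2$,
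independently of covariates and treatments.

\subsection{Causal estimand}

A known real function $f(\bm a,\bm X_c)$, such as a stochastic intervention or a
contrast of two, defines the estimand and the IPW weights:
\[
\mu_f=\E\Big[\frac1{M_c}\sum_{\bm a}f(\bm a,\bm X_c)\,\bm 1^\top\bm Y_c(\bm a)\Big],
\qquad
\bm w_c=\frac{f(\bm A_c,\bm X_c)}{M_c\,e(\bm A_c;\bm X_c)}\,\bm 1 .
\]
The weights $\bm w_c$ describe the limit law but are not needed to compute the
balancing estimator.

\subsection{Low-rank balancing estimator}

Under SIP's linear model assumption, a low-rank structure is an $M_c\times d$
matrix $\bm\Lambda_c(\bm a)$ that is a known function of $(\bm a,\bm X_c)$, with
$d$ fixed. The truth is $\bm g_c(\bm a)=\bm\Lambda^*_c(\bm a)\bm h$ for a fixed
vector $\bm h$ and a second structure $\bm\Lambda^*$, which may be unrelated to
$\bm\Lambda$. Define
\begin{equation}\label{eq:v}
\bm Z_c=\bm\Lambda_c(\bm A_c),\qquad
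\bm V_c=\bm Z_c^\top\bm Z_c,\qquad
\bm v_c=\frac1{M_c}\sum_{\bm a}f(\bm a,\bm X_c)\bm\Lambda_c(\bm a)^\top\bm 1
=\E[\bm Z_c^\top\bm w_c\mid\bm X_c].
\end{equation}
The last equality holds because the propensity score cancels when we sum over
the values of $\bm A_c$. The balancing weights
$\hat{\bm w}_1,\dots,\hat{\bm w}_n$ solve
\begin{equation}\label{eq:program}
\text{minimize }\sum_{c=1}^n\|\bm\omega_c\|^2
\quad\text{subject to}\quad
\frac1n\sum_{c=1}^n\bm Z_c^\top\bm\omega_c=\bar{\bm v}.
\end{equation}
This is SIP's program (3.8)--(3.9), normalized as in their Appendix~F.10. The
balancing estimator is $\hat T=n^{-1}\sum_c\hat{\bm w}_c^\top\bm Y_c$. It may be
defined arbitrarily when \eqref{eq:program} is infeasible.

\section{Asymptotic inference}

We first state the main theorem and its consequences for inference, and then
treat structures with redundant columns. Proofs are collected in
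Appendix~\ref{app:proofs}.

\subsection{Asymptotic normality}

\begin{ass}[Regularity conditions]\label{ass:reg}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\bm V_c$, $\bm Z_c^\top\bm g_c$ and $\bm v_c$ are square integrable, and
$\bm Z_c^\top\bm w_c$ is integrable.
\item $\bm V:=\E[\bm V_c]$ is invertible.
\end{enumerate}
\end{ass}

SIP assume (b), asymptotic feasibility of \eqref{eq:program}, and finiteness of
\[
\E\|\bm Z_c\|^4,\qquad \E\|\bm Z_c^\top\bm\Lambda_c^*(\bm A_c)\|^2,\qquad
\E\|\bm w_c\|^4,\qquad \E[M_c^2].
\]
Their conditions imply ours. Indeed, $\|\bm V_c\|=\|\bm Z_c\|^2$ and
$\|\bm Z_c^\top\bm g_c\|\le\|\bm Z_c^\top\bm\Lambda_c^*(\bm A_c)\|\,\|\bm h\|$,
while the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:moments}
\E\|\bm v_c\|^2\le\E\|\bm Z_c^\top\bm w_c\|^2
\le\big(\E\|\bm Z_c\|^4\;\E\|\bm w_c\|^4\big)^{1/2}.
\end{equation}
The following result therefore contains SIP's Theorem~4.2. As there,
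$\cP\bm l_c=\bm Z_c\bm V^{-1}\E[\bm Z_c^\top\bm l_c]$ denotes the population
projection of a random vector $\bm l_c$ on the columns of $\bm Z_c$.

\begin{theorem}[Asymptotic normality under possible misspecification]
\label{thm:main}
Under Assumptions~\ref{ass:sampling}, \ref{ass:noise} and~\ref{ass:reg},
program~\eqref{eq:program} is feasible with probability tending to one, and
\[
\sqrt n\,(\hat T-\mu)\dto\mathcal N(0,\sigma_\bal^2),
\]
where $\mu=\E[\bm w_c^\top\cP\bm g_c]$ and
\[
\sigma_\bal^2=
\Var\Big[(\bm g_c-\cP\bm g_c)^\top\cP\bm w_c
+\E[\bm w_c^\top\cP\bm g_c\mid\bm X_c]\Big]
+\sigma^2\,\E\|\cP\bm w_c\|^2 .
\]
\end{theorem}

SIP write $\mu_f(\bm\Lambda,\bm\Lambda^*)$ and
$\sigma^2_\bal(\bm\Lambda,\bm\Lambda^*)$ for these two quantities. The proof
shows that $\hat T$ is, up to $o_{\mathbb P}(n^{-1/2})$, the average of
\[
\psi_c=\E[\bm w_c^\top\cP\bm g_c\mid\bm X_c]
+(\cP\bm w_c)^\top(\bm Y_c-\cP\bm g_c).
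\]
This is the usual augmented IPW score with both the outcome regression and the
weights replaced by their projections. The next example shows why the weaker
moment condition matters.

\begin{example}[IPW weights with infinite variance]
Let $f$ be a stochastic intervention, let the rows of $\bm\Lambda_c(\bm a)$ and
the entries of $\bm g_c$ be bounded in norm by $C$, and let $\E[M_c^2]<\infty$.
Then $\|\bm V_c\|$ and $\|\bm Z_c^\top\bm g_c\|$ are at most $C^2M_c$, while
$\|\bm v_c\|$ and $\E\|\bm Z_c^\top\bm w_c\|$ are at most $C$. Thus
Assumption~\ref{ass:reg}(a) holds for every positive propensity score. Now
assign treatments by independent fair coins, let $f$ treat everyone, and take
$\mathbb P(M_c=m)=2^{-m}$ for $m\ge1$. Then
$\E\|\bm w_c\|^2=\E[2^{M_c}/M_c]=\sum_m 1/m=\infty$, so SIP's moment condition
fails.
\end{example}

When the structure is correct, we recover SIP's comparison with the IPW
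estimator.

\begin{corollary}[Correct specification]\label{cor:correct}
In the setting of Theorem~\ref{thm:main}, suppose that $\mu_f$ exists and that
$\bm g_c(\bm a)=\bm\Lambda_c(\bm a)\bm b$ for all $\bm a$ and a fixed vector
$\bm b$. Then $\mu=\mu_f$ and
\[
\sigma_\bal^2=\Var\big(\E[\bm w_c^\top\bm g_c\mid\bm X_c]\big)
+\sigma^2\E\|\cP\bm w_c\|^2
\le\Var(\bm w_c^\top\bm g_c)+\sigma^2\E\|\bm w_c\|^2 .
\]
\end{corollary}

The right side, possibly infinite, is $n$ times the variance of the IPW
estimator $n^{-1}\sum_c\bm w_c^\top\bm Y_c$.

To estimate $\sigma^2_\bal$, let
$\hat{\bm\beta}=\bar{\bm V}^{+}n^{-1}\sum_c\bm Z_c^\top\bm Y_c$, where $+$
denotes the Moore--Penrose inverse, and set
\[
\hat\psi_c=\hat{\bm\beta}^\top\bm v_c
+\hat{\bm w}_c^\top(\bm Y_c-\bm Z_c\hat{\bm\beta}),\qquad
\hat\sigma_\bal^2=\frac1n\sum_{c=1}^n(\hat\psi_c-\hat T)^2 .
\]
This is the sandwich estimator of SIP's Theorem~4.3, multiplied out.

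\begin{theorem}[Variance estimation]\label{thm:var}
In the setting of Theorem~\ref{thm:main}, $\hat\sigma^2_\bal\Pto\sigma^2_\bal$.
If $\sigma_\bal>0$ and $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal
quantile, the interval $\hat T\pm z_{\alpha/2}\hat\sigma_\bal/\sqrt n$ covers
$\mu$ with probability tending to $1-\alpha$.
\end{theorem}

\subsection{Structures with redundant columns}

Natural structures often violate Assumption~\ref{ass:reg}(b). In SIP's
application (their Appendix~H), the coarsened neighborhood structure has two
indicators for a unit's own treatment and three for its number of treated
neighbors. Each group sums to one, so $\bm V$ is singular, and it remains so
when the indicators are multiplied by covariates. Positivity makes such
redundancy harmless: a linear relation that holds almost surely at the observed
treatment pattern holds at every pattern.

\begin{prop}[Invertibility is unnecessary]\label{prop:rank}
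Theorems~\ref{thm:main} and~\ref{thm:var} and Corollary~\ref{cor:correct} hold
without Assumption~\ref{ass:reg}(b), with $\bm V^{+}$ in place of $\bm V^{-1}$
in the definition of $\cP$.
\end{prop}

In particular, Assumptions~\ref{ass:sampling} and~\ref{ass:reg}(a) already give
asymptotic feasibility. The covariates may be discrete, whereas the feasibility
criterion in SIP's Theorem~E.1 requires absolute continuity.

\section{Using a known propensity score}

For a known propensity score, SIP define a projection estimator and a weighted
projection estimator. Written by cluster, both have the form
\[
\tilde T=\frac1n\sum_{c=1}^n
\big(\bm Z_c\bar{\bm Q}^{+}\bar{\bm q}\big)^\top\bm Y_c,
\qquad
(\bm Q_c,\bm q_c)=
\begin{cases}
(\bm V_c,\ \bm Z_c^\top\bm w_c)&\text{(projection)},\\
(\E[\bm V_c\mid\bm X_c],\ \bm v_c)&\text{(weighted projection)}.
\end{cases}
\]
The choice $(\bm V_c,\bm v_c)$ gives the balancing estimator, and one argument
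serves for all three.

\begin{theorem}[Asymptotic normality with a known propensity score]
\label{thm:known}
In the setting of Theorem~\ref{thm:main}, suppose that $\E\|\bm q_c\|^2<\infty$.
Then
\[
\sqrt n(\tilde T-\mu)\dto
\mathcal N\big(0,\ \Var(m_c)+\sigma^2\E\|\cP\bm w_c\|^2\big),
\]
where
\[
m_c=
\begin{cases}
\bm g_c^\top\cP\bm w_c+(\bm w_c-\cP\bm w_c)^\top\cP\bm g_c
&\text{(projection)},\\
\bm g_c^\top\cP\bm w_c+\E[(\bm w_c-\cP\bm w_c)^\top\cP\bm g_c\mid\bm X_c]
&\text{(weighted projection)}.
\end{cases}
\]
\end{theorem}

By \eqref{eq:moments}, this contains SIP's Theorem~A.5, for whose second case
they give a proof sketch.

\section{Concluding remarks}

The limit theory of the low-rank balancing estimator rests on two facts: the
weights balance the columns of the working structure, and they lie in the span
of those columns. The first handles the projection of the outcome, and the
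second handles the residual. Misspecification needs no separate treatment,
because the residual is orthogonal to the columns in expectation whether or not
the structure is correct.

Homoskedasticity plays a small role. If $\bm\epsilon_c$ has conditional mean
zero and an arbitrary conditional covariance $\bm\Sigma_c$, and
$\E\|\bm Z_c^\top\bm\epsilon_c\|^2<\infty$, then the proofs of
Theorems~\ref{thm:main}, \ref{thm:var} and~\ref{thm:known} apply with
$\sigma^2\|\cP\bm w_c\|^2$ replaced by
$(\cP\bm w_c)^\top\bm\Sigma_c\,\cP\bm w_c$. Independence across clusters, a
fixed dimension $d$, and the quadratic objective are used throughout, as they
are by SIP.

\clearpage
\appendix
\begin{center}
\LARGE\textbf{Supplementary Appendix}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\bm\beta=\bm V^{-1}\E[\bm Z_c^\top\bm g_c]$ and
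$\bm\lambda=\bm V^{-1}\E[\bm v_c]$. Then $\cP\bm g_c=\bm Z_c\bm\beta$ and, by
\eqref{eq:v}, $\cP\bm w_c=\bm Z_c\bm\lambda$.

\smallskip\noindent\emph{Step 1: the weights.}
By the law of large numbers, $\bar{\bm V}$ is invertible with probability
tending to one, so we may work on that event, and
$\hat{\bm\lambda}:=\bar{\bm V}^{-1}\bar{\bm v}\Pto\bm\lambda$. The weights
$\bm Z_c\hat{\bm\lambda}$ satisfy the constraint in \eqref{eq:program}, which
proves feasibility. Any other feasible weights are
$\bm Z_c\hat{\bm\lambda}+\bm\delta_c$ with $\sum_c\bm Z_c^\top\bm\delta_c=\bm 0$,
so their objective is larger by $\sum_c\|\bm\delta_c\|^2$. Hence
$\hat{\bm w}_c=\bm Z_c\hat{\bm\lambda}$.

\smallskip\noindent\emph{Step 2: the identity.}
Put $\bm s_c=\bm Z_c^\top(\bm Y_c-\bm Z_c\bm\beta)$ and
$\psi_c=\bm\beta^\top\bm v_c+\bm\lambda^\top\bm s_c$. Using the constraint in the
first sum below and Step~1 in the second,
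\begin{equation}\label{eq:key}
\hat T=\frac1n\sum_{c=1}^n\hat{\bm w}_c^\top\bm Z_c\bm\beta
+\frac1n\sum_{c=1}^n\hat{\bm w}_c^\top(\bm Y_c-\bm Z_c\bm\beta)
=\bm\beta^\top\bar{\bm v}+\hat{\bm\lambda}^\top\bar{\bm s}
=\bar\psi+(\hat{\bm\lambda}-\bm\lambda)^\top\bar{\bm s}.
\end{equation}
The i.i.d.\ vectors
$\bm s_c=\bm Z_c^\top\bm g_c-\bm V_c\bm\beta+\bm Z_c^\top\bm\epsilon_c$ are
square integrable, by Assumption~\ref{ass:reg}(a) and
$\E\|\bm Z_c^\top\bm\epsilon_c\|^2=\sigma^2\operatorname{tr}\bm V$. They have
mean zero by the choice of $\bm\beta$ and Assumption~\ref{ass:noise}.
Chebyshev's inequality gives $\bar{\bm s}=O_{\mathbb P}(n^{-1/2})$, so the last
term of \eqref{eq:key} is $o_{\mathbb P}(n^{-1/2})$. The $\psi_c$ are i.i.d.\ and
square integrable, so the central limit theorem and Slutsky's lemma yield
$\sqrt n(\hat T-\E\psi_c)\dto\mathcal N(0,\Var\,\psi_c)$.

\smallskip\noindent\emph{Step 3: the mean and variance.}
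By \eqref{eq:v}, $\bm\beta^\top\bm v_c=\E[\bm w_c^\top\cP\bm g_c\mid\bm X_c]$.
Since $\E\bm s_c=\bm 0$, we get $\E\psi_c=\mu$. Moreover,
\[
\psi_c=\Big\{\E[\bm w_c^\top\cP\bm g_c\mid\bm X_c]
+(\cP\bm w_c)^\top(\bm g_c-\cP\bm g_c)\Big\}+(\cP\bm w_c)^\top\bm\epsilon_c .
\]
Given $(\bm X_c,\bm A_c)$, the term in braces is constant, and the last term has
mean zero and variance $\sigma^2\|\cP\bm w_c\|^2$. The law of total variance
gives $\Var\,\psi_c=\sigma_\bal^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:correct}}

\begin{proof}
Here $\bm\beta=\bm b$, so $\cP\bm g_c=\bm g_c$, which gives the variance
formula. Conditioning on $\bm X_c$ in the definition of $\mu_f$ gives
$\mu_f=\E[\bm b^\top\bm v_c]=\mu$. For the inequality, a conditional expectation
has no larger variance than the original variable. Also,
$\E\|\cP\bm w_c\|^2=\bm\lambda^\top\bm V\bm\lambda=\E[\bm w_c^\top\cP\bm w_c]$,
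so $\E\|\cP\bm w_c\|^2\le\E\|\bm w_c\|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Let the square integrable vector $\bm\xi_c$ list the entries of
$(1,\bm v_c,\bm Z_c^\top\bm Y_c,\bm V_c)$. In the same order, let $\bm\gamma$
list the entries of $(-\mu,\bm\beta,\bm\lambda,-\bm\lambda\bm\beta^\top)$, and
let $\hat{\bm\gamma}$ list those of
$(-\hat T,\hat{\bm\beta},\hat{\bm\lambda},-\hat{\bm\lambda}\hat{\bm\beta}^\top)$.
Then $\psi_c-\mu=\bm\gamma^\top\bm\xi_c$, and
$\hat\psi_c-\hat T=\hat{\bm\gamma}^\top\bm\xi_c$ when $\bar{\bm V}$ is
invertible. The law of large numbers and Theorem~\ref{thm:main} give
$\hat{\bm\gamma}\Pto\bm\gamma$, and hence
\[
\hat\sigma^2_\bal=\hat{\bm\gamma}^\top
\Big(\frac1n\sum_{c=1}^n\bm\xi_c\bm\xi_c^\top\Big)\hat{\bm\gamma}
\Pto\E[(\bm\gamma^\top\bm\xi_c)^2]=\sigma^2_\bal .
\]
The coverage statement follows from Slutsky's lemma.
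\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

\begin{proof}
If $\bm V\bm u=\bm 0$, then
\[
0=\E\|\bm Z_c\bm u\|^2
=\E\sum_{\bm a}e(\bm a;\bm X_c)\,\|\bm\Lambda_c(\bm a)\bm u\|^2 .
\]
By positivity, almost surely $\bm\Lambda_c(\bm a)\bm u=\bm 0$ for every $\bm a$.
If $\bm V=\bm 0$, the structure and the balancing weights vanish and all claims
are trivial. Otherwise, let the columns of $\bm U$ be an orthonormal basis of
the range of $\bm V$, and mark with a prime the quantities built from
$\bm\Lambda'_c(\bm a)=\bm\Lambda_c(\bm a)\bm U$. Applying the first observation
to a basis of the kernel of $\bm V$ gives
$\bm\Lambda_c(\bm a)=\bm\Lambda'_c(\bm a)\bm U^\top$ almost surely. Therefore
\[
\bm Z_c=\bm Z_c'\bm U^\top,\qquad \bm v_c=\bm U\bm v_c',\qquad
\bm V^+=\bm U(\bm V')^{-1}\bm U^\top,\qquad
\hat{\bm\beta}=\bm U\hat{\bm\beta}',
\]
where $\bm V'=\bm U^\top\bm V\bm U$ is invertible. Since $\bm U$ is injective,
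the two structures have the same feasible set in \eqref{eq:program}. They thus
give the same $\hat{\bm w}_c$, $\hat T$, $\cP$ and $\hat\psi_c$. The primed
structure satisfies all of Assumption~\ref{ass:reg}, and it is correctly
specified whenever $\bm\Lambda$ is. Apply the three results to it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
In both cases, $\bm Q_c$ is symmetric and square integrable,
$\E\bm Q_c=\bm V$, and $\E\bm q_c=\E\bm v_c$. Thus $\bar{\bm Q}$ is invertible
with probability tending to one, and
$\tilde{\bm\lambda}:=\bar{\bm Q}^{-1}\bar{\bm q}\Pto\bm\lambda$. The vectors
$\tilde{\bm s}_c=\bm Z_c^\top\bm Y_c-\bm Q_c\bm\beta$ are square integrable with
mean zero. As in \eqref{eq:key},
\[
\tilde T=\bm\beta^\top\bar{\bm q}
+\tilde{\bm\lambda}^\top\frac1n\sum_{c=1}^n\tilde{\bm s}_c
=\frac1n\sum_{c=1}^n\big(\bm\beta^\top\bm q_c+\bm\lambda^\top\tilde{\bm s}_c\big)
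+o_{\mathbb P}(n^{-1/2}).
\]
The summand is square integrable with mean $\mu$, and it equals
\[
\big\{\bm g_c^\top\cP\bm w_c+\bm\beta^\top(\bm q_c-\bm Q_c\bm\lambda)\big\}
+(\cP\bm w_c)^\top\bm\epsilon_c
=m_c+(\cP\bm w_c)^\top\bm\epsilon_c .
\]
Since $m_c$ is a function of $(\bm X_c,\bm A_c)$, the central limit theorem and
the law of total variance finish the proof.
\end{proof}

\end{document}
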